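# MINIMAX NON-PARAMETRIC FUNCTION ESTIMATION BETWEEN VARIABLE UPPER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on $\mathbb R^d$ is observed in Gaussian white noise. It lies between two given functions $v\le w$, which need have no regularity. It also lies in a ball of radius $L$ of a homogeneous Sobolev ($1<p<\infty$), non-integer Hölder or Triebel–Lizorkin space with $s>d/p$. Provided that some function of seminorm at most $L/2$ fits between the bounds, we determine the minimax $L_r$-risk, $0<r<\infty$, up to constants independent of $v$, $w$, $L$ and the noise level. It is given by one explicit fixed-point formula, which involves only the boxes that fit between that function and the bounds.

The formula extends to density estimation when a reference density stays comparably far from both bounds. In the regular zone it then gives a necessary and sufficient tail condition for the classical rate. In white noise, one estimator adapts with prescribed probability to any finite list of balls, at a cost logarithmic in the position of the ball in the list. For fixed bounds, $L_2$-Sobolev balls and quadratic loss we also find the exact asymptotic constant.

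**Résumé**

On détermine, à des constantes près qui ne dépendent ni des bornes ni du niveau de bruit, le risque minimax dans $L_r$, $r<\infty$, pour une fonction de régularité $s>d/p$ observée dans un bruit blanc et comprise entre deux fonctions données. On suppose qu'une fonction de la boule de rayon moitié respecte ces bornes.

*Mathematics Subject Classification:* Primary 62G05; Secondary 62C20, 62G07, 46E35

*Key Words and Phrases:* order constraints, minimax risk, variable bandwidth, homogeneous Triebel–Lizorkin space, tail weight, Pinsker constant

## 1 Introduction

We want to know how accurately a function $f$ of spatially inhomogeneous smoothness can be estimated when it is known that $v(x)\le f(x)\le w(x)$.

For constant bounds, [Dechevsky *et al.* (1999)] showed that the estimators of [Delyon *et al.* (1996)] and [Lepski *et al.* (1997)] keep their rates after truncation and mollification. They announced that constrained and unconstrained rates also coincide for variable bounds, which are the subject of [Dechevsky *et al.* (2009)]. They further asked for a theory in homogeneous spaces that would weigh the tails of a density against its regularity.

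Keeping the unconstrained rate does not tell us what the bounds are worth. They may be as close as the noise level in one region and far apart in another. They may pinch together on a set of measure zero, as when some values of $f$ are known exactly, or approach each other slowly at infinity. We give one non-asymptotic formula for all such cases. It assumes $s>d/p$, an $L_r$-loss with $r<\infty$, and a *reference function* $f_0$ that obeys the bounds and uses at most half of the smoothness radius. The bounds enter only through the following notion.

**Definition 1.** *Let $t>0$. A dyadic cube $Q$ is $t$-free if $f_0+t\le w$ everywhere on $Q$, or if $f_0-t\ge v$ everywhere on $Q$.*

Thus a box of height $t$ over $Q$ fits between the graph of $f_0$ and one of the bounds. In white noise, the risk is determined up to constants by the total volume of the $t$-free cubes of each size. Their arrangement is irrelevant.

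The closest earlier results known to us are of three kinds.

- For quadratic and Hellinger losses, minimax risks of very general classes can be expressed through local metric entropy; see [Birgé (1983)], [Neykov (2023)] and [Prasadan *et al.* (2024)]. The entropy then remains to be computed. The explicit theory of [Donoho *et al.* (1990)] needs a basis in which the class is orthosymmetric, and our classes have none in general.
- For exact data on an arbitrary point set and no noisy data, [Krieg *et al.* (2024)] express the optimal recovery error through the distance to that set. Exact data are a particular pair of bounds.
- For densities on unbounded domains, [Reynaud-Bouret *et al.* (2011)] and [Goldenshluger *et al.* (2014)] find rates up to logarithmic factors over classes of tails. For smoothness at most two, [Patschkowski *et al.* (2016)] find pointwise rates that depend on the value of the density. Our formula applies to each smooth envelope separately, at any smoothness $s>d/p$, with no logarithmic gap.

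The method is as follows. To every amplitude $t$ we assign a bandwidth, below which features of height $t$ use too much of the smoothness radius to matter. At that bandwidth we fit a local polynomial near the $t$-free cubes and use $f_0$ elsewhere. The fits are combined by intersecting intervals. This last device is that of [Lepski *et al.* (1997)] and [Goldenshluger *et al.* (1997)], with the intervals now indexed by amplitude. The lower bound uses the pairing argument of [Assouad (1983)], with sparse priors at all amplitudes at once. The adaptive estimator uses a multiresolution test in the spirit of [Nemirovski (1985)].

Section 2 states the general results and Section 3 applies them. Section 4 contains the proofs, and Section 5 discusses the assumptions. Notation and facts about function spaces are collected in Appendix 0.

## 2 General results about constrained estimation

Fix $d\ge1$, $1\le p\le\infty$, $s>d/p$, $0<r<\infty$ and an integer $m>s$. Put $\nu=s/(2s+d)$. For a dyadic cube $Q$ with side $\ell(Q)$, let

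$$E(g,Q)=\min_{\deg P<m}\ \sup_Q|g-P|,\qquad Mg(x)=\sup_{Q\ni x}\ell(Q)^{-s}E(g,Q).$$

Fix $\varphi\in C_0^\infty((0,1)^d)$ with $0\le\varphi\le1$ and $|\{\varphi=1\}|\ge1/2$. Let $\varphi_Q$ be its translate and dilate to $Q$.

Let $W\supset C_0^\infty(\mathbb R^d)$ be a linear space of continuous functions, with a seminorm whose balls are Borel sets in $C(\mathbb R^d)$. We assume that, for some $A\ge1$,

$$\|Mg\|_p\le A|g|_W,\tag{W1}$$

$$\Big|\sum c_Q\varphi_Q\Big|_W\le A\Big\|\sum c_Q\,\ell(Q)^{-s}1_Q\Big\|_p\tag{W2}$$

for all $g\in W$ and all finite sums with $c_Q\ge0$. For $p=\infty$ the right side of (W2) is replaced by $A\max_Qc_Q\ell(Q)^{-s}$.

Appendix 0 verifies these conditions for three families:

- Sobolev seminorms with $1<p<\infty$;
- Hölder seminorms of non-integer order;
- homogeneous Triebel–Lizorkin seminorms with $p<\infty$ and $1\le q\le\infty$, including the Besov case $q=p$.

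Let $v,w:\mathbb R^d\to[-\infty,\infty]$ be any functions, let $L>0$, and put

$$\Theta=\{f\in W:\ |f|_W\le L,\quad v\le f\le w\text{ everywhere}\}.$$

A *reference function* is any $f_0\in\Theta$ with $|f_0|_W\le L/2$. We write $G$ for the open set of points at which two members of $\Theta$ differ. The minimax risk is

$$\mathcal R=\inf_{\hat f}\sup_{f\in\Theta}\big(\mathbb E_f\|\hat f-f\|_r^r\big)^{1/r}.$$

Call the elements of $2^{\mathbb Z}$ *levels*. For $\rho>0$ and a level $t$, let $h_\rho(t)$ be the least $h\in2^{\mathbb Z}$ such that

$$t\,h^{-s}\max\{h^d,(\rho/t)^r\}^{1/p}\le L.\tag1$$

At this width, the radius $L$ allows at least one bump of height $t$, and enough such bumps to have $L_r$-norm $\rho$, up to constants.

Let $V(t,h)$ be the total volume of the $t$-free cubes of side $h$. Define

$$J(\rho)=\sum_{t\in2^{\mathbb Z}}t^r\,V\big(t,h_\rho(t)\big)\exp\big(-nt^2h_\rho(t)^d\big),\tag2$$

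$$\rho_*=\inf\{\rho>0:\ J(\rho)\le\rho^r\}\in[0,\infty].\tag3$$

**Theorem 1.** *Suppose that we observe $dY=f\,dx+n^{-1/2}dZ$ on $\mathbb R^d$, where $Z$ is Gaussian white noise and $n>0$. If $\Theta$ has a reference function, then*

$$c\rho_*\le\mathcal R\le C\rho_*,$$

*where $c,C>0$ depend only on $d,m,s,p,r,A$. This remains true if estimators are required to take values in $\Theta$.*

In particular, the order of $\rho_*$ does not depend on the choice of $f_0$.

In the *density model* we observe $n$ independent variables with density $f$. We take $v\ge0$ and add the condition $\int f=1$ to the definition of $\Theta$. To treat both models together, put $a\equiv1$ in white noise and $a=f_0$ for densities. Let $a_Q=\inf_Qa$ and

$$J(\rho)=\sum_{t\in2^{\mathbb Z}}\ \sum_{\substack{Q\ t\text{-free}\\ \ell(Q)=h_\rho(t)}}t^r|Q|\exp\big(-nt^2|Q|/a_Q\big).\tag4$$

In white noise this is (2).

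**Theorem 2.** *In the density model, suppose that a reference density satisfies*

$$\kappa^{-1}(f_0-v)\le w-f_0\le\kappa(f_0-v)\tag5$$

*for some $\kappa\ge1$. Then the conclusions of Theorem 1 hold with $J$ given by (4), and with constants depending also on $\kappa$.*

We turn to unknown smoothness. The result below does not need a reference function common to the different balls.

**Theorem 3.** *In white noise, fix $v,w,r,n$ and $0<\delta\le1/2$. Let $\Theta_1,\dots,\Theta_N$ be classes with these bounds, each with its own $s$, $p$, seminorm, radius and reference function. Suppose that (W1) holds with common $m$ and $A$. Let $\rho_{*,k}$ be the number (3) for $\Theta_k$.*

*There is an estimator $\hat f$ with values in $\bigcup_k\Theta_k$ such that, for every $k$ and every $f\in\Theta_k$,*

$$\mathbb P_f\Big(\|\hat f-f\|_r\le C\sqrt{\log(2k/\delta)}\;\rho_{*,k}\Big)\ge1-\delta.$$

*The constant $C$ depends only on $d,m,r,A$.*

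For fixed bounds in the Hilbert case, the constant can be found as well. Here the radius need only exceed the least value for which the bounds can be met.

**Theorem 4.** *In white noise, let $r=p=2$ and let $s>d/2$ be an integer. Let $W$ consist of the continuous functions with*

$$|f|_W^2=\sum_{|\alpha|=s}\frac{s!}{\alpha!}\|\partial^\alpha f\|_2^2<\infty.$$

*Fix $v,w$ and $L>L_0:=\inf\{|f|_W:v\le f\le w\}$. Then*

$$\lim_{n\to\infty}n^{2\nu}\mathcal R^2=\Big(\frac{2s+d}{d}\,(L^2-L_0^2)\Big)^{1-2\nu}\Big(\frac{s\,\omega_d\,|G|}{(2\pi)^d(s+d)}\Big)^{2\nu},$$

*where $\omega_d$ is the volume of the unit ball. The limit is infinite if $|G|=\infty$.*

The bounds therefore affect Pinsker's constant through two numbers: the volume $|G|$, and the least energy $L_0^2$ of the double obstacle problem.

## 3 Applications

Throughout this section we assume the hypotheses of Theorem 1 or Theorem 2, according to the model.

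### 3.1 Closed formulae

For $h\in2^{\mathbb Z}$, let $Q$ be the dyadic cube of side $h$ containing $x$, and put

$$b_h(x)=\max\Big\{\inf_Q(w-f_0),\ \inf_Q(f_0-v)\Big\}.$$

**Corollary 1.** *In white noise the following hold uniformly in $v,w,L,n$.*

*(A) If $p=\infty$ and $b=\sup_h\min\{b_h,Lh^s\}$, then*

$$\mathcal R\asymp\big\|\min\{b,\ L^{1-2\nu}n^{-\nu}\}\big\|_r.$$

*(B) If $r=p$, then*

$$\mathcal R\asymp\inf_{h\in2^{\mathbb Z}}\Big\{Lh^s+\big\|\min\{b_h,\ (nh^d)^{-1/2}\}\big\|_r\Big\}.$$

Part (B) is the usual balance of bias and variance, with the standard deviation cut off at $b_h$.

For example, suppose that $f$ is known exactly on a set $X$ and is unrestricted elsewhere. The second term is then $(nh^d)^{-1/2}$ times the $1/r$-th power of the volume of the cubes of side $h$ that miss $X$. If $X=h\mathbb Z^d$, this gives $\mathcal R\le CLh^s$, although $w-v=\infty$ almost everywhere.

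### 3.2 Fixed bounds and the classical rates

As in [Dechevsky *et al.* (1999)], put

$$\theta=\frac sr-\frac d2\Big(\frac1p-\frac1r\Big).$$

In the regular zone $\theta>0$, let $\gamma=s/(2\theta)$.

**Corollary 2.** *Fix $v,w,L,f_0$ and let $n\to\infty$.*

*(A) If $\theta>0$, then in either model the lower and upper limits of $n^\nu\mathcal R$ are both comparable to*

$$L^{1-2\nu}\Big(\int_Ga^\gamma\Big)^{\nu/\gamma},$$

*with constants depending only on $d,m,s,p,r,A,\kappa$. Hence $\mathcal R\asymp n^{-\nu}$ if and only if $0<\int_Ga^\gamma<\infty$.*

*(B) If $\theta\le0$ and $0<|G|<\infty$, then in white noise*

$$\mathcal R\asymp\Big(\frac{\log n}{n}\Big)^{\frac{s-d/p+d/r}{2(s-d/p)+d}},$$

*with constants that may depend on the bounds and on $L$.*

In white noise, the announced coincidence of rates thus holds whenever $0<|G|<\infty$, however irregular the bounds are. In the regular zone it holds only then.

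### 3.3 Tail weight and regularity of a density

**Corollary 3.** *Let $f_0$ be a density with $|f_0|_W\le L/2$. Let $w=2f_0$ and $0\le v\le f_0/2$. Then, uniformly in $f_0,v,L,n$, the risk $\mathcal R$ is comparable to*

$$\inf\Big\{\rho>0:\ \int\sum_{t\le f_0(x)}t^r\exp\Big(-\frac{nt^2h_\rho(t)^d}{f_0(x)}\Big)dx\le\rho^r\Big\}.\tag6$$

*In particular, for $p=\infty$,*

$$\mathcal R\asymp\big\|\min\{f_0,\ L^{1-2\nu}(f_0/n)^\nu\}\big\|_r.$$

Formula (6) depends on $f_0$ only through the measures of its level sets. With $v=f_0/2$ it gives the local minimax risk at $f_0$. With $v=0$ it gives the risk under the envelope $2f_0$. Nothing is assumed about the zeros or the tails of $f_0$.

**Corollary 4.** *In Corollary 3, let $r\ge1$ and $\theta>0$. Fix $L$ and $f_0(x)\asymp(1+|x|)^{-d/\beta}$ with $0<\beta<1$. Then, as $n\to\infty$,*

$$\mathcal R\asymp\begin{cases}n^{-\nu},&\beta<\gamma,\\[2pt] n^{-\nu}(\log n)^{\nu/\gamma},&\beta=\gamma,\\[2pt] n^{-\frac{1-\beta/r}{1+d/s-\beta d/(sp)}},&\beta>\gamma.\end{cases}$$

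The last power also appears in [Goldenshluger *et al.* (2014)] under their tail dominance condition.

## 4 Proofs

### 4.1 Preliminary lemmata

**Lemma 1.** *There are $K\in2^{\mathbb N}$ and $\eta\in(0,1)$, depending only on $d$ and $m$, with the following property. Let $R$ be a dyadic cube, and let $g_1,g_2$ be continuous, with $S_i=\sup_R|g_i|>0$ and $E(g_i,R)\le\eta S_i$. Then $R$ contains a dyadic cube $Q$ of side $\ell(R)/K$ on which each $g_i$ has constant sign and $|g_i|\ge\eta S_i$.*

*Proof.* By scaling, let $R$ be the unit cube. Let $P_1,P_2$ have degree less than $m$ and supremum norm one on $R$. By compactness, $\sup_R|P_1P_2|\ge2c_0$ for some $c_0=c_0(d,m)>0$. The gradient of $P_1P_2$ is uniformly bounded. So, for large $K$, we have $|P_1P_2|\ge c_0$ on some dyadic subcube of side $1/K$. There $|P_i|\ge c_0$ for both $i$.

Take $\eta=c_0/4$ and apply this to the normalized best approximants of the $g_i$. Before normalization their norms are at least $3S_i/4$. Hence $|g_i|\ge(3c_0/4-\eta)S_i\ge\eta S_i$ on the subcube. Continuity gives the constant sign. □

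Let $R_t(x)$ be the dyadic cube of side $Kh_\rho(t)$ containing $x$, and put $C_1=2A(2K)^m$.

**Lemma 2.** *If $|g|_W\le2L$ and $\rho>0$, there is a measurable $\tau\ge0$ with $\int\tau^r\le\rho^r$ such that*

$$E(g,R_t(x))\le C_1t\qquad\text{for every level }t\ge\tau(x).$$

*Proof.* Write $h=h_\rho(t)$ and $R=R_t(x)$. Since $h/2$ violates (1),

$$E(g,R)\le(Kh)^s\inf_RMg\le(2K)^s\,\frac tL\,\max\{h^d,(\rho/t)^r\}^{1/p}\inf_RMg.$$

By (W1), $h^{d/p}\inf_RMg\le\|Mg\|_p\le2AL$. For $p=\infty$ we may therefore take $\tau=0$.

For $p<\infty$ take $\tau=\rho\,(Mg/(2AL))^{p/r}$. Then $\int\tau^r\le\rho^r$, and $(\rho/t)^{r/p}Mg(x)\le2AL$ whenever $t\ge\tau(x)$. □

**Lemma 3.**

*(i) $J$ is non-increasing in $\rho$ and non-decreasing in $L$. In particular, $J(\rho)\le B\rho^r$ with $B\ge1$ implies $\rho_*\le B^{1/r}\rho$.*

*(ii) In white noise, $\rho_*(n/\lambda^2)\le\lambda\rho_*(n)$ for $\lambda\in2^{\mathbb N}$.*

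*(iii) Each $x\in G$ has a neighbourhood in which all dyadic cubes are $t$-free, for some $t>0$. The interior of every free cube lies in $G$. For this part it suffices that $f_0\in\Theta$ and $|f_0|_W<L$.*

*Proof.* (i) Subcubes of a $t$-free cube are $t$-free and have smaller $|Q|/a_Q$. So the inner sum in (4) cannot decrease when the side decreases. The side $h_\rho(t)$ is non-decreasing in $\rho$ and non-increasing in $L$.

(ii) Condition (1) is unchanged when $t,\rho,L$ are all multiplied by $\lambda$. Also $V(\lambda t,h)\le V(t,h)$. Displaying the dependence on $n$ and $L$, we get

$$J_{n/\lambda^2,L}(\lambda\rho)\le J_{n/\lambda^2,\lambda L}(\lambda\rho)\le\lambda^rJ_{n,L}(\rho).$$

(iii) If $x\in G$, some $f\in\Theta$ differs from $f_0$ at $x$, and both functions are continuous. Conversely, a small multiple of any smooth bump of the appropriate sign, supported inside a free cube, can be added to $f_0$. For densities we use a bump of integral zero, which (5) allows. □

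We shall also use the explicit form of (1): $h_\rho(t)$ is the least dyadic number not less than both of

$$h_1(t)=(t/L)^{1/(s-d/p)},\qquad h_2(t)=(t/L)^{1/s}(\rho/t)^{r/(sp)}.\tag7$$

If $t/\rho$ is bounded and $\rho/L$ is small enough, then $h_1(t)\le h_2(t)$.

### 4.2 Proofs of main results

**Proof of Theorems 1 and 2: upper bound.** In white noise put $\kappa=1$ and $Y(\psi)=\int\psi\,dY$. For densities, let $Y(\psi)$ be the sample mean of $\psi$.

Fix $\rho$ with $J(\rho)\le\rho^r$. Let $f\in\Theta$ and $u=f-f_0$. In the density model, (5) and $v\ge0$ give

$$|u|\le\kappa f_0,\qquad t\le\kappa a_Q\ \text{ for every $t$-free }Q.\tag8$$

Let $\tau$ be the larger of the two functions given by Lemma 2 for $u$ and $f_0$.

*Step 1: one estimator for each level.* Call a dyadic cube $R$ of side $Kh_\rho(t)$ *active at level $t$* if it contains a $t$-free cube $Q$ of side $h_\rho(t)$ with $a_Q\ge\eta\sup_Ra$. This property does not depend on $f$.

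On inactive cubes put $\hat u_t=0$. On an active cube put

$$\hat u_t=\sum_j\Big(Y(\psi_j)-\int f_0\psi_j\Big)\psi_j,$$

where $(\psi_j)$ is an orthonormal basis in $L_2(R)$ of the polynomials of degree less than $m$. Thus $|\psi_j|\le C|R|^{-1/2}$. Let $\xi_t(x)$ be the supremum of $|\hat u_t-\mathbb E\hat u_t|$ over $R_t(x)$. We claim that

$$|\hat u_t(x)-u(x)|\le C_2t+\xi_t(x)\qquad\text{for }t\ge\tau(x).\tag9$$

Suppose first that $R=R_t(x)$ is active. The polynomial projection is bounded on $L_\infty(R)$ and reproduces polynomials. So the bias is at most $CE(u,R)$, and Lemma 2 gives (9).

Suppose next that $R$ is inactive and that $\sup_R|u|>\kappa C_1t/\eta$. Then $E(u,R)\le\eta\sup_R|u|$. We also have $E(a,R)\le\eta\sup_Ra$: this is trivial in white noise, and follows from (8) and Lemma 2 for densities.

Lemma 1 now gives a subcube $Q$ on which $u$ has constant sign, $|u|\ge t$ and $a\ge\eta\sup_Ra$. Since $f_0+u$ obeys the bounds, $Q$ is $t$-free. This makes $R$ active, a contradiction. Hence $\sup_R|u|\le\kappa C_1t/\eta$, and (9) follows.

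*Step 2: the noise.* Let $R=R_t(x)$ be active, with $Q$ as in the definition. For a sufficiently large constant $C_3$,

$$\mathbb P\big(\xi_t(x)>C_3t\big)\le C\exp(-nt^2|Q|/a_Q).\tag{10}$$

Indeed, $\xi_t(x)\le C\max_j|\zeta_j|$, where $\zeta_j=|R|^{-1/2}(Y(\psi_j)-\int f\psi_j)$. In white noise $\zeta_j$ is Gaussian with variance $1/(n|R|)$, which gives (10).

For densities, $\zeta_j$ is a mean of $n$ independent centred variables. They are bounded by $C/|R|$ and have variance at most $\sup_Rf/|R|\le Ca_Q/|R|$. By Bernstein's inequality and (8), for $\lambda\ge1$,

$$\mathbb P(|\zeta_j|>\lambda t)\le2\exp\Big(-\frac{cn\lambda^2t^2|R|}{a_Q+\lambda t}\Big)\le2\exp\big(-c'\lambda nt^2|R|/a_Q\big).$$

Taking $\lambda$ large gives (10).

*Step 3: combining the levels.* Put $C_4=C_2+C_3$ and

$$I_t(x)=[\hat u_t(x)-C_4t,\ \hat u_t(x)+C_4t].$$

The compact sets $\bigcap_{t'\ge t}I_{t'}(x)$ are nested. Let $\hat u(x)$ be the least point common to those that are non-empty. If all are empty, put $\hat u(x)=0$.

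Let $t^*(x)=\sup\{t:u(x)\notin I_t(x)\}$, with $\sup\emptyset=0$. For every level $t>t^*(x)$, both $u(x)$ and $\hat u(x)$ lie in $I_t(x)$. Hence $|\hat u(x)-u(x)|\le4C_4t^*(x)$. By (9),

$$t^*(x)^r\le\tau(x)^r+\sum_tt^r\,1\{\xi_t(x)>C_3t\}.$$

Take expectations, integrate over $x$ and use (10). Distinct active cubes of one level contain distinct cubes $Q$, and $|R|=K^d|Q|$. Therefore

$$\mathbb E\|\hat u-u\|_r^r\le C\big(\rho^r+J(\rho)\big)\le C\rho^r.$$

Finally, let $k\ge1$ be the least integer for which some $g\in\Theta$ satisfies $\|g-f_0-\hat u\|_r\le k\rho$. Take such a $g$ as $\hat f$, or take $f_0$ if there is none. Then $\hat f\in\Theta$ and

$$\|\hat f-f\|_r^r\le C\big(\|\hat u-u\|_r^r+\rho^r\big).$$

Letting $\rho\downarrow\rho_*$ completes the upper bound.

**Proof of Theorems 1 and 2: lower bound.** Fix $0<\rho<\rho_*$, so that $J(\rho)>\rho^r$. Choose finitely many distinct pairs $(t_i,Q_i)$ occurring in (4) such that

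$$S=\sum_it_i^r|Q_i|e^{-D_i}\ge\rho^r,\qquad D_i=nt_i^2|Q_i|/a_{Q_i}.$$

Put $\pi_i=\rho^re^{-D_i}/(16S)$. Then

$$\pi_i\le e^{-D_i}/16,\qquad\sum_i\pi_it_i^r|Q_i|=\rho^r/16.\tag{11}$$

In white noise let $\psi_i=\pm\varphi_{Q_i}$, with the sign of a side on which $Q_i$ is $t_i$-free. For densities let $\psi_i=\varphi_{Q_i'}-\varphi_{Q_i''}$, where $Q_i'$ and $Q_i''$ are two children of $Q_i$. In both cases $|\psi_i|=1$ on a set of measure at least $2^{-d}|Q_i|$.

For a vector $\omega$ of zeros and ones, and a constant $0<\varepsilon\le1/(4\kappa)$, put

$$f_\omega=f_0+\varepsilon\sum_i\omega_it_i\psi_i,\qquad B(\omega)=\sum_i\omega_i\min\{1,\ t_i^r|Q_i|/\rho^r\}.$$

*Step 1: $f_\omega$ obeys the bounds.* At each point there is at most one cube of each level. A finite sum of distinct levels is at most twice its largest term. In white noise, the positive terms therefore add up to at most $w-f_0$, and the negative terms to at most $f_0-v$ in absolute value.

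For densities, (5) gives $|f_\omega-f_0|\le\frac12\min\{w-f_0,f_0-v\}$. So $f_\omega$ is a density between the bounds, and $f_\omega\ge f_0/2$.

*Step 2: $f_\omega\in\Theta$ if $B(\omega)\le2$.* Let $p<\infty$ and $z(t)=t\,h_\rho(t)^{-s}$. By (7),

$$z(t)\asymp L\min\{(t/\rho)^{r/p},\ (L/t)^{d/(sp-d)}\}.$$

Each interval $[y,2y]$ thus contains $z(t)$ for a bounded number of levels. Hence a finite sum of the $z(t)$ over distinct levels is at most a constant times its largest term. Using (1), we obtain

$$\Big\|\sum_i\omega_iz(t_i)1_{Q_i}\Big\|_p^p\le C\sum_i\omega_iz(t_i)^p|Q_i|\le CL^pB(\omega).$$

For $p=\infty$, the levels attached to any one cube $Q$ sum to at most $2L\ell(Q)^s$.

In both cases (W2), applied to the positive and negative terms separately, gives $|f_\omega-f_0|_W\le C\varepsilon L$. We fix $\varepsilon$ so that this is at most $L/2$.

*Step 3: testing one bump.* Let $\omega_i=0$, and let $\omega'$ differ from $\omega$ only in coordinate $i$. The Kullback divergence of $\mathbb P_{\omega'}$ from $\mathbb P_\omega$ is at most $D_i/2$. Indeed, it equals $\frac n2\|f_{\omega'}-f_\omega\|_2^2$ in white noise. For densities it is at most

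$$n\int\frac{(f_{\omega'}-f_\omega)^2}{f_\omega}\le2\varepsilon^2D_i.$$

Let $U=\log(d\mathbb P_{\omega'}/d\mathbb P_\omega)$. Since $y(\log y)_-\le1$, we have $\mathbb E_{\omega'}U_+\le D_i/2+1$. By Markov's inequality, $\mathbb P_{\omega'}(U\le D_i+2)\ge1/2$. By (11), $(1-\pi_i)/\pi_i\ge e^{D_i+2}$. Consequently

$$\int\min\{(1-\pi_i)\,d\mathbb P_\omega,\ \pi_i\,d\mathbb P_{\omega'}\}\ge\pi_i/2.\tag{12}$$

*Step 4: summing over the bumps.* Let $\mu$ make the $\omega_i$ independent, with $\mu(\omega_i=1)=\pi_i$. By (11), the mean of $B$ is at most $1/16$.

Fix an estimator $\hat f$, an index $i$ and a point $x$ with $|\psi_i(x)|=1$. With probability at least $1/2$, the coordinates other than $i$ contribute at most $1$ to $B$. Both values of $\omega_i$ then give members of $\Theta$, and these two members differ by $\varepsilon t_i$ at $x$. By (12),

$$\sum_{B(\omega)\le2}\mu(\omega)\,\mathbb P_\omega\big(|\hat f(x)-f_\omega(x)|\ge\varepsilon t_i/2\big)\ge\pi_i/4.$$

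For every real $y$ we have $|y|^r\ge c\sum_tt^r1\{|y|\ge\varepsilon t/2\}$. Cubes of the same level are disjoint. Therefore

$$\sup_{f\in\Theta}\mathbb E_f\|\hat f-f\|_r^r\ge\sum_{B(\omega)\le2}\mu(\omega)\,\mathbb E_\omega\|\hat f-f_\omega\|_r^r\ge c\sum_i\pi_it_i^r|Q_i|=c\rho^r/16.$$

Let $\rho\uparrow\rho_*$. □

**Proof of Theorem 3.** Let $f_k$ be the reference function of $\Theta_k$. Classes with $\rho_{*,k}=\infty$ can be ignored.

If $\rho_{*,k}=0$, there is no free cube for $f_k$, since a single free cube keeps $J(\rho)$ bounded below as $\rho\to0$. Then $f_k$ is the only continuous function between the bounds, and we take $\hat f=f_k$.

Otherwise put

$$\lambda_k=\log(4k^2/\delta),\qquad n_k=n/(16\lambda_k),\qquad\rho_k=2\rho_{*,k}(n_k).$$

By Lemma 3(ii), $\rho_k\le C\sqrt{\log(2k/\delta)}\,\rho_{*,k}$. Let $h^k(t)$ be the side (1) for the $k$-th class and $\rho=\rho_k$. Let $\mathcal B_k$ be the set of pairs $(t,Q)$ such that $Q$ is $t$-free for $f_k$ and $\ell(Q)=h^k(t)$. Then

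$$\sum_{\mathcal B_k}t^r|Q|\exp(-n_kt^2|Q|)\le\rho_k^r.\tag{13}$$

Call a continuous function $g$ *compatible* if, for every $k$,

$$T_k(g):=\sum_{\mathcal B_k}t^r|Q|\,1\Big\{\Big|Y(1_Q)-\int_Qg\Big|\ge\frac{t|Q|}2\Big\}\le4\rho_k^r.$$

Among the classes containing a compatible function, choose one with least $\rho_k$. Let $\hat f$ be a compatible member of it. If there is no such class, let $\hat f=f_1$.

*Step 1: the true $f$ is compatible with probability at least $1-\delta$.* By (13), the pairs with $n_kt^2|Q|\le1$ contribute at most $e\rho_k^r$ to $T_k(f)$. For any other pair, the indicator has mean at most

$$2\exp(-nt^2|Q|/8)=2\exp(-2\lambda_kn_kt^2|Q|)\le2e^{-\lambda_k}\exp(-n_kt^2|Q|).$$

By Markov's inequality, these pairs contribute more than $\rho_k^r$ with probability at most $\delta/(2k^2)$. Now sum over $k$.

*Step 2: compatible functions are close.* It remains to show that, if $g\in\Theta_j$ and $f\in\Theta_k$ are both compatible, then

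$$\|f-g\|_r^r\le C(\rho_j^r+\rho_k^r).\tag{14}$$

Apply Lemma 2 to $g,f_j$ in the $j$-th class and to $f,f_k$ in the $k$-th class. Let $\tau$ be the maximum of the four resulting functions, and put $C_5=4C_1/\eta$. Suppose that

$$\tau(x)\le t\le|f(x)-g(x)|/C_5.\tag{15}$$

Let $i\in\{j,k\}$ be an index with the smaller $h^i(t)$. Let $R$ be the dyadic cube of side $Kh^i(t)$ containing $x$. All four functions satisfy $E(\cdot,R)\le C_1t$.

One of $f-f_i$ and $g-f_i$ has absolute value at least $2C_1t/\eta$ at $x$. Apply Lemma 1 to that function and to $f-g$. We obtain a cube $Q\subset R$ of side $h^i(t)$ on which both have constant sign and absolute value at least $t$.

Hence $(t,Q)\in\mathcal B_i$ and $|\int_Q(f-g)|\ge t|Q|$. So this pair is counted in $T_i(f)$ or in $T_i(g)$. It follows that

$$\sum_tt^r\,\big|\{x:\text{(15) holds}\}\big|\le K^d\sum_{i\in\{j,k\}}\big(T_i(f)+T_i(g)\big)\le8K^d(\rho_j^r+\rho_k^r).$$

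Where $f(x)\ne g(x)$, take the largest level $t\le|f(x)-g(x)|/C_5$. Either $t<\tau(x)$ or (15) holds. Since $\int\tau^r\le2(\rho_j^r+\rho_k^r)$, this proves (14). □

**Proof of Theorem 4.** Put $\alpha(D)=(2\pi)^{-d}\omega_d|D|$ and

$$P(B,\alpha)=\Big(\frac{2s+d}dB\Big)^{1-2\nu}\Big(\frac{s\alpha}{s+d}\Big)^{2\nu}.$$

For small $\varepsilon>0$, choose $f_0\in\Theta$ with $|f_0|_W^2\le L_0^2+\varepsilon^2<L^2$.

*Upper bound.* We may assume $0<|G|<\infty$. Let $f\in\Theta$ and $u=f-f_0$. The function $(1-\varepsilon)f_0+\varepsilon f$ obeys the bounds, so

$$L_0^2\le(1-\varepsilon)|f_0|_W^2+\varepsilon|f|_W^2-\varepsilon(1-\varepsilon)|u|_W^2.$$

Thus $|u|_W^2\le B:=(L^2-L_0^2+\varepsilon)/(1-\varepsilon)$.

The function $u$ vanishes on at least half of each cube of volume $2|G|$. Poincaré's inequality on such cubes gives $u\in H^s(\mathbb R^d)$.

Estimate $u$ by zero outside $G$. On $G$, use the convolution of $dY-f_0\,dx$ with the kernel whose Fourier transform is $(1-|\xi|^s/T^s)_+$. By Plancherel's theorem, the mean squared error is at most

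$$BT^{-2s}+\frac{\alpha(G)T^d}n\cdot\frac{2s^2}{(s+d)(2s+d)}.$$

The minimum over $T$ is $P(B,\alpha(G))\,n^{-2\nu}$. Let $\varepsilon\to0$.

*Lower bound.* We use two classical results.

- If $D$ is a finite union of open cubes with disjoint closures, the Dirichlet eigenvalues of $(-\Delta)^s$ on $D$ satisfy $\lambda_k\sim(k/\alpha(D))^{2s/d}$ (Weyl's law; see [Agmon (1965)]).
- If $\lambda_k\sim(k/\alpha)^{2s/d}$, the minimax quadratic risk over $\{\sum\lambda_ky_k^2\le B\}$, in Gaussian noise of variance $1/n$, is asymptotic to $P(B,\alpha)n^{-2\nu}$ [Pinsker (1980)].

By Lemma 3(iii), there are finitely many disjoint cubes, all $t$-free for one $t>0$, whose total volume approximates $|G|$. If $|G|=\infty$, their volume can be made arbitrarily large. Let $D$ be the union of slightly smaller concentric open cubes.

In each cube, add to $f_0$ a small multiple, of the appropriate sign, of a smooth cut-off equal to one on the smaller cube. This gives a function $f_1$ between the bounds with $|f_1|_W^2\le L_0^2+2\varepsilon^2$. Moreover $v+t'\le f_1\le w-t'$ on $D$, for some $t'>0$.

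Fix $0<B<L^2-|f_1|_W^2$. Let $e_k$ be the orthonormal Dirichlet eigenfunctions, extended by zero. Consider the functions

$$u=\sum_{k\ge k_0}y_ke_k,\qquad|u|_W^2=\sum\lambda_ky_k^2\le B.$$

As $k_0\to\infty$, we have $\|u\|_2\to0$ uniformly over these $u$. Since $s>d/2$, the Gagliardo–Nirenberg inequality then gives $\|u\|_\infty\to0$ uniformly. The $W$-inner product of $f_1$ with $u$ also tends to zero uniformly, because it is a fixed bounded functional on $H_0^s(D)$.

For large $k_0$, therefore, all the functions $f_1+u$ belong to $\Theta$. Pinsker's theorem gives $\liminf n^{2\nu}\mathcal R^2\ge P(B,\alpha(D))$. Finally let $\varepsilon\to0$, $B\to L^2-L_0^2$ and $|D|\to|G|$. □

### 4.3 Proofs of corollaries

**Proof of Corollary 1.** A cube of side $h$ is $t$-free exactly when $t\le b_h$ on it.

(A) Here $J$ does not depend on $\rho$, so $\rho_*=J^{1/r}$. The levels counted at $x$ are those below $b(x)$, and possibly $b(x)$ itself. With $\sigma=L^{1-2\nu}n^{-\nu}$ we have $nt^2h_\rho(t)^d\asymp(t/\sigma)^{1/\nu}$. The sum at $x$ is therefore comparable to $\min\{b(x),\sigma\}^r$.

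(B) Write $g_h=\min\{b_h,(nh^d)^{-1/2}\}$. Given $h$ with $\|g_h\|_r<\infty$, let $\rho=Lh^s+\|g_h\|_r$. Then $h_\rho(t)\ge h$ for all $t$. So $J(\rho)\le C\|g_h\|_r^r$, and $\rho_*\le C\rho$.

Conversely, let $J(\rho)\le\rho^r$ and put $\rho'=4\cdot3^{1/r}\rho$. Let $h$ be the least dyadic number with $Lh^s\ge\rho'$. Let $t_1$ be the largest level with $t_1^rh^d\le(\rho')^r$. Then $h_{\rho'}(t)=h$ for $t\le t_1$, whence

$$\rho^r\ge J(\rho')\ge e^{-1}2^{-r}\|\min\{g_h,t_1\}\|_r^r.$$

If $g_h\ge t_1$ on some cube, the right side would be at least $3\rho^r/e$, which is impossible. So $g_h<t_1$ everywhere, and $Lh^s+\|g_h\|_r\le C\rho$. □

**Proof of Corollary 2.** By (7),

$$nt^2h_2(t)^d=\Lambda\,(t/\rho)^{2r\theta/s},\qquad\Lambda=n\rho^{1/\nu}L^{-d/s}.\tag{16}$$

(A) By Lemma 3(iii) and $h_\rho\ge h_2$,

$$\frac{J(\rho)}{\rho^r}\le\int_G\sum_t\Big(\frac t\rho\Big)^r\exp\Big(-\frac{\Lambda(t/\rho)^{r/\gamma}}{a(x)}\Big)dx\le C\Lambda^{-\gamma}\int_Ga^\gamma.$$

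For the converse, keep $\Lambda$ fixed and let $n\to\infty$, so that $\rho\to0$. Let $x\in G$; then $a(x)>0$. Take the largest level $t$ with $\Lambda(t/\rho)^{r/\gamma}\le a(x)$.

For large $n$ we have $h_\rho(t)\le2h_2(t)$, and this side tends to zero. The corresponding cube $Q\ni x$ is then $t$-free, with $a_Q\ge a(x)/2$. Fatou's lemma gives

$$\liminf_{n\to\infty}J(\rho)/\rho^r\ge c\Lambda^{-\gamma}\int_Ga^\gamma.$$

Both estimates cross the value one at $\Lambda\asymp(\int_Ga^\gamma)^{1/\gamma}$. Solving (16) for $\rho$ proves (A).

(B) Here $p<\infty$. Define $t_*,h_*$ by $t_*=Lh_*^{s-d/p}$ and $\rho=t_*h_*^{d/r}$. Then $h_1(t_*)=h_2(t_*)=h_*$. Put $D=nt_*^2h_*^d$.

For $t\le t_*$, the quantity $nt^2h_\rho(t)^d$ is at least $D$, by (16). For $t\ge t_*$ it is at least $D(t/t_*)^2$. So $J(\rho)\le C|G|t_*^re^{-D}$ when $D\ge1$.

One fixed free cube and the level in $(t_*/2,t_*]$ give $J(\rho)\ge ct_*^re^{-CD}$ for small $\rho$. Since $t_*^r=\rho^rh_*^{-d}$, the crossing in (3) occurs at $D\asymp\log(1/h_*)$. This means $h_*^{2(s-d/p)+d}\asymp(\log n)/n$. Finally, $\rho=Lh_*^{s-d/p+d/r}$. □

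**Proof of Corollary 3.** Condition (5) holds with $\kappa=2$, and $Q$ is $t$-free exactly when $a_Q\ge t$. Let $\tilde J(\rho;g)$ be the integral in (6) with $g$ in place of $f_0$, and let $\tilde\rho(g)$ be the corresponding infimum. Clearly $J(\rho)\le\tilde J(\rho;f_0)$, so $\rho_*\le\tilde\rho(f_0)$.

Fix $\lambda\in2^{\mathbb N}$ with $\lambda\ge C_1/\eta$, and take $\tau$ from Lemma 2 for $f_0$. If $\tau(x)\le t\le f_0(x)/\lambda$, Lemma 1 gives a cube $Q\subset R_t(x)$ of side $h_\rho(t)$ with

$$a_Q\ge\eta\sup_{R_t(x)}f_0\ge t.$$

The levels below $\tau(x)$ contribute at most $C\tau(x)^r$. Hence

$$\tilde J(\rho;f_0/\lambda)\le C\rho^r+K^dJ(\rho),$$

and so $\tilde\rho(f_0/\lambda)\le C\rho_*$.

Replacing $(\rho,g,L,n)$ by $(\lambda\rho,\lambda g,\lambda L,n/\lambda)$ multiplies $\tilde J$ by $\lambda^r$. Also $\tilde J$ is non-decreasing in $L$ and non-increasing in $n$. Thus $\tilde\rho(f_0)\le\lambda\tilde\rho(f_0/\lambda)$, which proves (6). For $p=\infty$, sum over $t$ as in Corollary 1(A). □

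**Proof of Corollary 4.** The case $\beta<\gamma$ is Corollary 2(A). Let $\beta\ge\gamma$, so that $r>\beta\ge\gamma$. Let $\rho$ be of the asserted order, take $\Lambda$ from (16), and define $y$ by $y^{r-\gamma}=\rho^r\Lambda^{-\gamma}$. For large $n$ we have $y\le\rho$ and $\log(1/y)\asymp\log n$. By (16),

$$\tilde J(\rho;f_0)\le C\int\min\{f_0^r,\ \rho^r(f_0/\Lambda)^\gamma\}\asymp\begin{cases}y^{r-\beta}\log(1/y),&\beta=\gamma,\\ y^{r-\beta},&\beta>\gamma.\end{cases}$$

For the reverse inequality, integrate over $\{f_0\ge y\}$ in the first case and over $\{f_0\le y\}$ in the second. On these sets the dominant level is at most $\rho$, so $h_\rho\asymp h_2$ at that level.

Comparing with $\rho^r$ gives $\Lambda^\gamma\asymp\log n$ when $\beta=\gamma$. When $\beta>\gamma$, it gives $\rho\asymp y^{1-\beta/r}$ and $y^{1+d/s-\beta d/(sp)}\asymp1/n$. □

## 5 Remarks

Some room in the radius is necessary. In the setting of Theorem 4, let $L=L_0$ and let $v=w$ outside a bounded set. By strict convexity $\Theta$ has at most one member, although free cubes may exist. On the other hand, $L/2$ can be replaced by any fixed fraction of $L$ less than one. Only the choice of $\varepsilon$ in the lower bound changes.

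We take the reference function as given. Deciding whether one exists is a smooth selection problem; see [Fefferman *et al.* (2016)] for the $C^m$ case. We make no claim about computational cost.

The argument of [Dechevsky *et al.* (1999)] rests on the lattice property of the loss. Spaces of high smoothness are not lattices, but their minimax risks split as if they were. Indeed, (2) shows that in white noise the risk for the bounds $(v,w)$ is comparable to the sum of the risks for $(v,f_0)$ and $(f_0,w)$.

We have not treated $r=\infty$, Besov spaces with $q\ne p$, or densities without (5). Nor have we treated $s\le d/p$. There we expect that Definition 1 must allow exceptional sets of small capacity.

## Appendix 0. Preliminaries and notation

Dyadic cubes are the sets $h(k+[0,1)^d)$ with $h\in2^{\mathbb Z}$ and $k\in\mathbb Z^d$. Lebesgue measure is denoted by $|\cdot|$. All norms $\|\cdot\|_r$ are taken over $\mathbb R^d$, and sums over $t$ run over levels. We write $X\asymp X'$ when each quantity is at most a constant times the other.

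Estimators are understood to be universally measurable. The choices of a member of $\Theta$ in Section 4 can be made in this way. By the Jankov–von Neumann theorem, a Borel subset of a product of standard Borel spaces has a universally measurable selection over its projection [Kechris (1995), Theorem 18.1].

We now check the examples of $W$. Their seminorms are lower semicontinuous under locally uniform convergence, so their balls are Borel.

*Hölder spaces* ($p=\infty$, $s=k+\alpha$, $0<\alpha<1$). Condition (W1) is Taylor's formula. For (W2), suppose that $c_Q\le\ell(Q)^s$. The cubes of side $h$ contribute at most $C\min\{h^\alpha,|x-y|h^{\alpha-1}\}$ to the difference of a $k$-th derivative at $x$ and $y$. The sum over dyadic $h$ is at most $C|x-y|^\alpha$.

For the other two examples, let $\operatorname{osc}g(x,h)$ be the least mean of $|g-P|$ over the ball $B(x,h)$, among polynomials of degree less than $m$. Put $g^\sharp(x)=\sup_hh^{-s}\operatorname{osc}g(x,h)$, and choose $d/s<p_0<p$. Telescoping the polynomial approximants along dyadic subcubes gives

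$$E(g,Q)\le C\ell(Q)^s\sum_{k\ge0}2^{-k(s-d/p_0)}\Big(\frac1{|Q|}\int_Q(g^\sharp)^{p_0}\Big)^{1/p_0}.$$

By the Hardy–Littlewood maximal theorem, $\|Mg\|_p\le C\|g^\sharp\|_p$.

*Sobolev spaces* ($s$ an integer, $1<p<\infty$, $|g|_W=\|\nabla^sg\|_p$). By Poincaré's inequality, $g^\sharp$ is at most a constant times the maximal function of $|\nabla^sg|$. This gives (W1). Condition (W2) follows by differentiation.

*Triebel–Lizorkin spaces* ($1\le p<\infty$, $1\le q\le\infty$). We use the homogeneous seminorm

$$|g|_W=\Big\|\Big(\int_0^\infty\big[h^{-s}\operatorname{osc}g(\cdot,h)\big]^q\,\frac{dh}h\Big)^{1/q}\Big\|_p.$$

It dominates $\|g^\sharp\|_p$ up to a constant, which gives (W1). The expression $\|g\|_p+|g|_W$ is an equivalent norm on $F^s_{pq}$ [Triebel (1992), Section 3.5.1].

For cubes of side at most one, the smooth atomic estimate gives

$$\Big\|\sum c_Q\varphi_Q\Big\|_{F^s_{pq}}\le C\Big\|\Big(\sum\big(c_Q\ell(Q)^{-s}1_Q\big)^q\Big)^{1/q}\Big\|_p.$$

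No moment conditions are needed, since $s>0$ and $p,q\ge1$ [Frazier *et al.* (1990)]. Both sides of (W2) scale alike under dyadic dilations, so (W2) follows for all finite sums.
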